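# Johnson–Lindenstrauss Transforms with Linear Bit Complexity and a Short Seed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upadhyay (2014) proposed a distribution of $r\times n$ matrices with the Johnson–Lindenstrauss property and optimal $r=O(\varepsilon^{-2}\log(1/\delta))$. It requires $r\le n^{1/2-\tau}$, uses $2n+n\log n$ random bits, and is applied in up to $O(n\log r)$ operations. We improve the range, the randomness and the run-time together. For constant $\tau$ and $\varepsilon^{-1}\log(1/\delta)\le n^{1/2-\tau}$, we give an explicit distribution of optimal dimension that uses $O(\log n+\log(1/\delta)\log\log(1/\delta))$ random bits and $O(n)$ arithmetic operations.

The saving does not depend on unit-cost arithmetic or on a stored sample. One Boolean circuit with $O(n(w+\log\log n))$ gates takes the seed and a vector of $w$-bit integers and computes the embedding exactly. For $w\ge\log\log n$ this is linear in the length of the input. In the arithmetic model we also let $\tau$ tend to zero, at a cost of $O(n\tau^{-1}\log(1/\tau))$ operations.

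**Keywords.** Johnson–Lindenstrauss transform, derandomization, linear-size circuits, restricted isometry property.

## 1 Introduction

A random linear map can shorten a high-dimensional vector while nearly preserving its Euclidean length. We use the following form of this fact.

**Theorem 1** (Johnson–Lindenstrauss [JL84]). For $\varepsilon,\delta\in(0,1/2)$ and some $r=O(\varepsilon^{-2}\log(1/\delta))$, there is a distribution of $r\times n$ matrices $\Phi$ such that every unit vector $x$ satisfies
$$\Pr\big[\,\big|\|\Phi x\|_2^2-1\big|>\varepsilon\,\big]<\delta. \tag{1}$$

We call (1) the Johnson–Lindenstrauss property (JLP). The number of rows is optimal whenever it is below $n$ [JW13, KMN11]. What remains is to reduce the cost of applying $\Phi$ and the number of random bits that specify it.

Upadhyay [Upa14] considered both resources. His main theorem states that, for $r\le n^{1/2-\tau}$, JLP is achieved with $2n+n\log n$ bits in time $O(n\min\{\log b,\log r\})$, where $b=\varepsilon^{-1}\operatorname{polylog}(r/\delta)$. The logarithm in the run-time is the cost of a Hadamard transform. It is shared by the other fast constructions in Table 1. We remove it, and shorten the seed to nearly its minimum length.

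> **Theorem** (Informal). Fix $\tau>0$ and let $\varepsilon^{-1}\log(1/\delta)\le n^{1/2-\tau}$. There is an explicit distribution with JLP and optimal dimension whose seed has $O(\log n+\log(1/\delta)\log\log(1/\delta))$ bits. On integer vectors with between $\log\log n$ and $n^{o(1)}$ bits per entry, expanding the seed and applying the matrix take $O(1)$ Boolean gates per input bit.

### 1.1 Contributions and Techniques

Table 1 compares our result with earlier ones. In it, $L=\log(1/\delta)$ and $\tau$ is constant.

| Method | Range | Arithmetic operations | Random bits |
|---|---|---|---|
| Ailon–Liberty [AL09] | $r\le n^{1/2-\tau}$ | $O(n\log r)$ | $O(n)$ |
| Kane–Meka–Nelson [KMN11] | all $r$ | polynomial | $O(\log n+L\log(L/\varepsilon))$ |
| Upadhyay [Upa14] | $r\le n^{1/2-\tau}$ | $O(n\log\min\{b,r\})$ | $2n+n\log n$ |
| Jain et al. [JPS+22], for $2^L$ points | $L/\varepsilon\le\sqrt n/\operatorname{polylog}n$ | $O(n\log n)$ | at least $n$ |
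| This paper | $L/\varepsilon\le n^{1/2-\tau}$ | $O(n)$ | $O(\log n+L\log L)$ |

*Table 1: Transforms of optimal dimension.*

Our range contains that of [Upa14]. When $\delta\ge n^{-O(1)}$, it contains every $r\le n^{1-3\tau}$. Letting $\tau$ decrease, we obtain $o(n\sqrt{\log n})$ operations for such $\delta$ up to $r=n\,2^{-3(\log n)^{0.51}}$.

**The distribution.** We take $\Phi=PUBD$. The matrix $D$ is a diagonal of signs, and $B$ is a fixed list of $O(n^{1-\tau})$ Hadamard rows. The orthogonal matrix $U$ spreads mass evenly over $r$ blocks, by an iteration modelled on [AL09]. Finally, $P$ takes one linear combination of each block, as in [Upa14].

**Few random bits.** The estimates for $D$ and $U$ have polynomial slack, so low moments suffice for them. Only $P$ needs sharp concentration. We generate its entries through a sequence of dimension reductions with increasing independence, an idea from [KMN11, Mek10] that Kothari and Meka [KM15] used for linear forms. We apply the reductions to the quadratic form that measures the error. That form need only be preserved up to a constant factor, so $\varepsilon$ disappears from the seed length.

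**Few gates.** Multiplication by $B$ reduces to computing the moments of degree at most $(1/2-\gamma)\log n$ of an array on the Boolean cube. Keeping only the low-degree moments in a few coordinates shrinks the array, but loses a few of the moments we want. We therefore mix many subarrays with an erasure code and shrink each coded array in different coordinates. Each moment survives in enough coded arrays to be decoded.

All decoding is done on the few outputs. The large arrays undergo only additions of short integers, which gives the bound on Boolean gates. The transpose of the same circuit, taken modulo 2, generates $D$ from the seed.

### 1.2 Related Works

Fast transforms begin with Ailon and Chazelle [AC09]. Liberty, Ailon and Singer [LAS11] obtained linear time for inputs that are already well spread. Meka [Mek10] combined a short seed with $O(n\log n)$ time for polynomially small $\delta$. Recent analyses of Kac's walk and of products of Hadamard matrices [Chi26, PSV26, SX26] retain at least a logarithmic factor in the run-time. A recent Fourier algorithm [OAI26] takes $O(n(\log n)^{1-10^{-13}})$ exact complex operations and makes no claim about bit complexity. We know of no published transform of optimal dimension that attains our bound on Boolean gates for small $\delta$, even with unlimited randomness.

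Several ingredients of our circuit have precedents. Separating the sets of atypical size from the rest is how Alman and Williams [AW17] showed that Hadamard matrices are not rigid. Restricting Yates's algorithm to a monotone family is trimmed Möbius inversion [BHKK10]. Recovering linear computations from coded copies is the principle of coded computation [LLP+18]. The algorithm of [OAI26] also gains by mixing many arrays.

**Organization of the paper.** Section 2 lists the known results we use. Section 3 gives the construction and its proof. Section 4 gives two applications, and Section 5 states what remains open.

## 2 Preliminaries and Notations

Logarithms are to base 2. We write $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, and $\|f\|_{L^p}=(\mathbb E|f|^p)^{1/p}$. The symbols $c_0,c_1,\dots$ denote absolute constants that are at least 1. The normalized Hadamard matrix of order $k$ is $W_k$.

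**Limited independence.** Let $F$ be a uniformly random polynomial of degree less than $k$ over $\mathbb F_{2^s}$. The signs $(-1)^{\operatorname{Tr}F(u)}$, for $u\in\mathbb F_{2^s}$, are $k$-wise independent and use $ks$ random bits. All our random signs are generated this way. By fast multipoint evaluation [GG13], any fixed $m$ of them are computed from the seed with $(m+k)\operatorname{poly}(s,\log k)$ gates. Boolean gates have fan-in two.

**Theorem 2** (Hanson–Wright [HW71], moment form). If $A$ is symmetric, $p$ is even, and $\sigma$ is a vector of $2p$-wise independent signs, then
$$\|\sigma^{\mathsf T}A\sigma-\operatorname{tr}A\|_{L^p}\le c_0\big(\sqrt p\,\|A\|_F+p\|A\|\big).$$

**Theorem 3** (Hypercontractivity [O'D14, Section 9.5]). A polynomial $f$ of degree at most $k$ in independent signs satisfies $\|f\|_{L^p}\le p^{k/2}\|f\|_{L^2}$ for $p\ge2$, and $\|f\|_{L^2}\le e^k\|f\|_{L^1}$.

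**Theorem 4** (Small-bias sets [AGHP92]). If $M$ is a power of four, one can construct in time $\operatorname{poly}(M,\ell)$ a list $\omega_1,\dots,\omega_M\subseteq[\ell]$ such that $\big|M^{-1}\sum_i(-1)^{|\omega_i\cap u|}\big|\le\ell/\sqrt M$ for every nonempty $u\subseteq[\ell]$.

**Theorem 5** (Spielman [Spi96]). For every $k$ there is a binary linear code of dimension $k$, length $k'\le c_4k$ and distance at least $k'/c_4$. It is encoded by a circuit of $O(k)$ XOR gates and depth $O(\log k)$, constructible in polynomial time.

We also use three standard facts.

- Hoeffding's bound $e^{-2\lambda^2m}$, on the probability that an average of $m$ zero-one samples exceeds its mean by $\lambda$, holds with or without replacement.
- There are explicit *superconcentrators* with $m$ inputs, $m$ outputs and $O(m)$ edges [GG81]. These are acyclic graphs in which any $k$ inputs are joined to any $k$ outputs by vertex-disjoint paths.
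- If a linear circuit of size $S$ computes an $a\times b$ matrix, then one of size $O(S+a+b)$ computes its transpose.

## 3 A Distribution with Linear-Size Circuits

**Theorem 6.** Let $n$ be sufficiently large and $(\log n)^{-0.49}\le\tau\le1/4$. Let $\varepsilon,\delta\in(0,1/2)$ satisfy $\varepsilon^{-1}\log(1/\delta)\le n^{1/2-\tau}$, and put $L=\lceil\log(1/\delta)\rceil+2$. There is a distribution of $r\times n$ matrices $\Phi$, with $r=O(\varepsilon^{-2}\log(1/\delta))$, such that:

1. Every unit vector satisfies (1).
2. $\Phi$ is determined by a seed of $O(\tau^{-2}(\log n+L\log L))$ uniform bits.
3. Once $\Phi$ is sampled, $\Phi x$ is computed with $O(n\tau^{-1}\log(1/\tau))$ arithmetic operations for any $x\in\mathbb R^n$.
4. If $\tau$ is constant and $w=n^{o(1)}$, there is a Boolean circuit with $O_\tau(n(w+\log\log n))$ gates that takes the seed and a vector $x$ of $w$-bit integers. It outputs an integer vector $y$ and a positive integer $Z$ with $\Phi x=y/\sqrt Z$. The number $Z$ depends only on the seed.

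The circuits in parts 3 and 4 are constructible in deterministic polynomial time.

By padding with zeros, assume $n=2^\ell$, and index the coordinates by subsets of $[\ell]$. Fix the following parameters.

- $r$ is the least power of two that is at least $c_1\varepsilon^{-2}L$.
- $t$ is the least power of two such that $t\ge Ln^\tau$ and $M=rt$ is a power of four.
- $K=n^{\tau/10}$ and $\nu=\lceil4/\tau\rceil$.
- $p$ is the least even integer with $K^p\ge n^22^L$.

For large $n$, the number $K$ exceeds any fixed power of $\ell$, and
$$\varepsilon^{-2}L^2K^{10}\le M=O(n^{1-\tau}),\qquad p\le\ell L,\qquad p\ell=O\big((\ell+L)/\tau\big). \tag{2}$$
We identify $\mathbb R^M$ with the space of $r\times t$ matrices.

> **Figure 1: Construction of $\Phi=PUBD$.** All random choices use separate parts of the seed.
>
> 1. $D$ is diagonal, with $2p$-wise independent signs.
> 2. $B$ is the $M\times n$ matrix $B_{iu}=M^{-1/2}(-1)^{|\omega_i\cap u|}$, with the $\omega_i$ from Theorem 4.
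> 3. A *column step* is $Y\mapsto W_r(\Sigma\circ Y)$, and a *row step* is $Y\mapsto(\Sigma\circ Y)W_t$. Here $\circ$ is the entrywise product, and each step uses a fresh array $\Sigma$ of $2p$-wise independent signs. The map $U$ consists of $2\nu+1$ alternating steps, beginning and ending with a column step.
> 4. $(PY)_i=\sum_{a=1}^t g_{ia}Y_{ia}$, where $g\in\mathbb R^M$ is the random vector of Lemma 11.

We analyze the factors in the order in which they act.

**Lemma 7.** For every unit vector $x$, we have $\big|\|BDx\|_2^2-1\big|\le\varepsilon/4$ with probability at least $1-2^{-L}$.

*Proof.* Let $\sigma$ be the diagonal of $D$. The error is $\sigma^{\mathsf T}A\sigma$, where $A$ has zero diagonal and $A_{uv}=x_ux_v(B^{\mathsf T}B)_{uv}$ for $u\ne v$. Theorem 4 gives $\|A\|\le\|A\|_F\le\ell/\sqrt M$. By Theorem 2, Markov's inequality and (2), except with probability $K^{-p}$ the error is at most
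$$2c_0Kp\ell/\sqrt M\le2c_0\ell^2K^{-4}\varepsilon\le\varepsilon/4. \qquad\square$$

**Lemma 8.** The map $U$ is orthogonal. If $\|Y\|_F=1$, then with probability at least $1-2^{-L}$ every row of $UY$ has squared norm at most $3/r$.

*Proof.* Each step is orthogonal. Let $\alpha$ and $\beta$ be the largest squared row norm and column norm before a step, and let $\alpha',\beta'$ be their values after it.

After a column step, the squared norm of a fixed row is a quadratic form in $\Sigma$. Its matrix is block diagonal, with one block of rank at most one for each column. The trace of that block is the squared norm of the column divided by $r$. The whole matrix therefore has trace $1/r$, operator norm at most $\beta/r$, and Frobenius norm at most $\sqrt\beta/r$.

Put $\Gamma=LK^3$. By Theorem 2, except with probability $rK^{-p}$,
$$r\alpha'\le1+c_0K\big(\sqrt{p\beta}+p\beta\big)\le2+2c_0^2K^2p\beta\le2+\Gamma\beta.$$
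Likewise, a row step gives $t\beta'\le2+\Gamma\alpha$ except with probability $tK^{-p}$. These bounds hold for all the steps except with probability $n^2K^{-p}\le2^{-L}$.

We have $\Gamma/t\le K^{-7}$ and $\Gamma^2/(rt)\le K^{-4}$. A column step followed by a row step thus replaces $z=\Gamma\beta$ by at most
$$\frac\Gamma t\Big(2+\frac\Gamma r(2+z)\Big)\le K^{-4}(4+z)\le\max\{1,z/K^3\}.$$
Initially $z\le\Gamma\le n$, and $K^{3\nu}\ge n$. So $z\le1$ after $\nu$ such pairs, and the last column step gives $r\alpha'\le3$. $\square$

Call a random vector $g\in\mathbb R^M$ *concentrated* if every positive semidefinite $A$ satisfies
$$\Pr\Big[\,|g^{\mathsf T}Ag-\operatorname{tr}A|>c_2\big(\sqrt L\,\|A\|_F+L\|A\|\big)\Big]\le2^{-L}. \tag{3}$$

**Lemma 9.** If $g$ is concentrated and $c_1$ is large enough in terms of $c_2$, then $\Phi$ satisfies (1).

*Proof.* Condition on the event of Lemma 7 and on that of Lemma 8 for $BDx/\|BDx\|_2$. Let $Y=UBDx/\|BDx\|_2$. Then $\|PY\|_2^2=g^{\mathsf T}Ag$, where $A$ is block diagonal and its blocks are the outer products of the rows of $Y$ with themselves. Hence $\operatorname{tr}A=1$, $\|A\|\le3/r$ and $\|A\|_F^2\le3/r$.

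By (3), except with probability $2^{-L}$,
$$\big|\|PY\|_2^2-1\big|\le c_2\big(\sqrt{3L/r}+3L/r\big)\le\varepsilon/4.$$
Both $(1-\varepsilon/4)^2$ and $(1+\varepsilon/4)^2$ are within $\varepsilon$ of 1. The total failure probability is at most $3\cdot2^{-L}<\delta$. $\square$

### 3.1 Reducing the Number of Random Bits

The next lemma shows that compressing a quadratic form barely increases the three quantities that govern its tails.

**Lemma 10.** Let $m\ge k$, where $k$ exceeds an absolute constant. Put $\eta=k^{-1/100}$, and let $2\le q\le k^{1/100}$ be even. Let $S$ be a $k\times m$ matrix with $8q$-wise independent entries $\pm k^{-1/2}$.

(a) Let $A$ be symmetric with $|\operatorname{tr}A|\le2$ and $\|A\|_F\le2$. Except with probability $4\eta^q$, the matrix $A'=SAS^{\mathsf T}$ satisfies
$$|\operatorname{tr}A'-\operatorname{tr}A|\le\eta,\qquad\|A'\|_F\le\|A\|_F+\eta,\qquad\|A'\|\le\|A\|+\eta.$$

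(b) For fixed $v\in\mathbb R^k$, except with probability $\eta^q$, we have $\|S^{\mathsf T}v\|_2^2\ge(1-\eta)(m/k)\|v\|_2^2$.

*Proof.* Put $\theta=k^{-1/8}$. Write $A=A_1+A_2$, where $A_1$ carries the eigenvalues of modulus greater than $\theta$. Then
$$\operatorname{rank}A_1\le4\theta^{-2},\qquad\|A_2\|\le\theta,\qquad|\operatorname{tr}A_2|\le2+4/\theta.$$
Let the columns of $V$ be an orthonormal basis of the range of $A_1$. Take $v$ to be a unit vector, and define
$$f_1=\operatorname{tr}A'-\operatorname{tr}A,\qquad f_2=\|A'\|_F^2-\|A\|_F^2,\qquad f_3=\|V^{\mathsf T}S^{\mathsf T}SV-I\|_F^2,$$
$$f_4=\operatorname{tr}\big((SA_2S^{\mathsf T})^4\big),\qquad f_5=(k/m)\|S^{\mathsf T}v\|_2^2-1.$$
These are polynomials of degree at most 8 in the entries of $S$. We claim that $\|f_i\|_{L^2}=O(k^{-1/4})$ when the entries are fully independent.

Write the rows of $S$ as $s_a/\sqrt k$. For symmetric $C$, Theorem 3 gives $\|s_a^{\mathsf T}Cs_b\|_{L^4}=O(\|C\|_F+|\operatorname{tr}C|)$ for all $a,b$.

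- Each of $f_1$ and $f_5$ is an average of at least $k$ independent centred variables of bounded variance. Their $L^2$ norms are $O(k^{-1/2})$.
- We have $f_2=k^{-2}\sum_{a,b}\big((s_a^{\mathsf T}As_b)^2-\|A\|_F^2\big)$. Every term has bounded $L^2$ norm. The terms with $a\ne b$ are centred, and two of them are independent unless they share an index. Hence $\|f_2\|_{L^2}=O(k^{-1/2})$.
- Each entry of $V^{\mathsf T}S^{\mathsf T}SV-I$ is centred with variance $O(1/k)$. Hence $\mathbb Ef_3=O(\theta^{-4}/k)=O(k^{-1/2})$.
- Expand $f_4$ as an average of $k^4$ cyclic products of four factors $s_a^{\mathsf T}A_2s_b$. A product with four distinct indices has mean $\operatorname{tr}(A_2^4)\le4\theta^2$. There are at most $6k^3$ other products, each of mean $O(\theta^{-4})$ by Hölder's inequality. Hence $\mathbb Ef_4=O(k^{-1/4})$.

Since $f_3,f_4\ge0$, the second inequality of Theorem 3 completes the claim.

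The first inequality now gives $\|f_i\|_{L^q}=O(q^4k^{-1/4})$. This also holds under $8q$-wise independence, because $f_i^q$ has degree at most $8q$. By Markov's inequality, each $|f_i|$ is $O(k^{-1/5})$ except with probability $\eta^q$. The lemma follows from
$$\|A'\|_F\le\|A\|_F+|f_2|^{1/2},\qquad\|A'\|\le\|A\|\big(1+f_3^{1/2}\big)+f_4^{1/4},$$
since all the errors are $O(k^{-1/20})\le\eta$. $\square$

**Lemma 11.** There is a concentrated vector $g$ that uses $O(\ell+\tau^{-1}L\log L)$ random bits. It has the form $g=\sqrt M\,g'/\|g'\|_2$, where $g'$ is an integer vector with $O(\ell)$-bit entries, computed from the seed with $MK\operatorname{poly}(\ell)$ gates.

*Proof.* Let $k_0=M$ and $k_*=(c_3L)^{100}$ for a large integer $c_3$. If $K<k_*$, put $h=0$. Otherwise define $k_1>\dots>k_h=k_*$ by
$$k_i=k_{i+1}^2\quad(1\le i<h),\qquad k_1\le K<k_1^2.$$
Let $q_i$ be the least even integer with $k_i^{q_i/100}\ge2^Lk_i$. Then
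$$q_i\le102+100L/\log k_i\le c_3L\le k_i^{1/100}.$$

Choose independent $k_i\times k_{i-1}$ matrices $S_i$ as in Lemma 10, with $q=q_i$. Let $q_*\in\{L+1,L+2\}$ be even, and let $z$ be an independent vector of $k_h$ signs that are $2q_*$-wise independent. Put
$$\tilde g=S_1^{\mathsf T}\cdots S_h^{\mathsf T}z,\qquad g'=\sqrt{k_1\cdots k_h}\;\tilde g.$$
If $\tilde g=0$, let $g'$ be the all-ones vector instead.

*Concentration.* Given $A\succeq0$, let $A_0=A-(\operatorname{tr}A/M)I$. This matrix has trace zero, and neither of its two norms exceeds the corresponding norm of $A$. Since $\|g\|_2^2=M$, we have $g^{\mathsf T}Ag-\operatorname{tr}A=g^{\mathsf T}A_0g$. We may assume $A_0\ne0$ and scale so that $\|A_0\|_F=1$.

Apply Lemma 10(a) successively to $A_i=S_iA_{i-1}S_i^{\mathsf T}$. Apply Lemma 10(b) in the opposite order, starting from $z$. The errors sum to $\sum_{i\ge1}k_i^{-1/100}\le1/L$, so the hypotheses of part (a) persist. The failure probabilities sum to at most $5\cdot2^{-L}\sum_{i\ge1}1/k_i\le2^{-L-1}$. Outside these events,
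$$|\operatorname{tr}A_h|\le1,\qquad\|A_h\|_F\le2,\qquad\|A_h\|\le\|A_0\|+1/L,\qquad\|\tilde g\|_2^2\ge M/2.$$

The vector $z$ is independent of $A_h$. By Theorem 2, except with further probability $2^{-q_*}\le2^{-L-1}$,
$$|g^{\mathsf T}A_0g|\le2|z^{\mathsf T}A_hz|=O\big(\sqrt L+L\|A_0\|\big).$$
This is (3), with an absolute constant $c_2$.

*Seed length.* If $h=0$, then $\tau\ell=O(\log L)$, and $z$ uses $O(L\ell)=O(\tau^{-1}L\log L)$ bits.

Suppose $h\ge1$. The matrix $S_1$ uses $O(q_1\ell)=O(\ell+L/\tau)$ bits. For $i\ge2$, the matrix $S_i$ has $k_i^3$ entries and uses $O(q_i\log k_i)=O(\max\{L,\log k_i\})$ bits. The numbers $\log k_i$ halve at each step. They sum to $O(\ell)$, and at most $\log L$ of them are below $L$. These matrices therefore use $O(\ell+L\log L)$ bits. Finally, $z$ uses $O(L\log L)$ bits.

*Circuit size.* The matrices and $z$ have $O(MK)$ entries in total, and all intermediate integers have $O(\ell)$ bits. Multipoint evaluation followed by direct multiplication gives the stated bound. $\square$

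Lemmas 9 and 11 prove part 1 of Theorem 6. The matrices $D$ and $U$ use $O(\nu p\ell)=O(\tau^{-2}(\ell+L))$ bits, which proves part 2.

### 3.2 Reducing the Run-time

Only $B$ and $D$ act on vectors of length $n$. For an array $x$ indexed by the subsets of $[m]$, define its *moments* by
$$\mu_T(x)=\sum_{u\supseteq T}x_u\qquad(T\subseteq[m]).$$
We call $m$ the dimension of the array.

Yates's algorithm computes all the moments in $m$ passes. Pass $i$ adds entry $T\cup\{i\}$ to entry $T$, for every $T\not\ni i$. If a family $\mathcal U$ is closed under supersets, the algorithm can be restricted to $\mathcal U$ and then costs at most $m|\mathcal U|$ additions. The same holds for sums over subsets on a family closed under subsets [BHKK10].

Let $H$ be the binary entropy function. Choose $\gamma=\Theta(\tau/\log(1/\tau))$ with $\gamma\le\tau/6$ and $H(3\gamma)\le\tau/2$. Put $d=\lfloor(1/2-\gamma)\ell\rfloor$, and call $\mu_T$ a *low moment* if $|T|\le d$. Our lower bound on $\tau$ ensures that $\gamma^2\ell/\log\ell\to\infty$.

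**Lemma 12.** Let $x'_u=(-1)^{|u|}x_u$. Given $x$, $x'$ and their low moments, the vector $\sqrt M\,Bx$ is computed with $O\big(\ell(ne^{-2\gamma^2\ell}+Mn^{\tau/2})\big)$ additions and multiplications by integers.

*Proof.* Expanding $(1-2)^{|\omega\cap u|}$ gives
$$\hat x(\omega):=\sum_u(-1)^{|\omega\cap u|}x_u=\sum_{T\subseteq\omega}(-2)^{|T|}\mu_T(x). \tag{4}$$
Since $\hat x(\omega)=\widehat{x'}([\ell]\setminus\omega)$, it suffices to treat a list of at most $M$ sets $\omega$ of size at most $\ell/2$.

Let $\mathcal F$ consist of all subsets of these sets. Let $\mathcal U$ consist of all supersets of those $T\in\mathcal F$ that have $|T|>d$.

Suppose $T\subseteq\omega$, $|T|>d$, $T\subseteq T'$ and $|T'|<(1/2+\gamma)\ell$. Then $|\omega\setminus T|<\gamma\ell$ and $|T'\setminus T|<2\gamma\ell$. So each member of $\mathcal U$ either has size at least $(1/2+\gamma)\ell$ or is within Hamming distance $3\gamma\ell$ of a listed set. Each member of $\mathcal F$ either has size at most $d$ or lies in $\mathcal U$. Hence
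$$|\mathcal F|,\ |\mathcal U|\le2ne^{-2\gamma^2\ell}+Mn^{H(3\gamma)}.$$

Compute the moments on $\mathcal U$ by the restricted algorithm. Together with the low moments, this gives $\mu_T$ for all $T\in\mathcal F$. Then evaluate (4) by the restricted algorithm on $\mathcal F$. $\square$

**Lemma 13.** Consider the map from an array of dimension $\ell$ to its low moments.

(a) It has a linear circuit over $\mathbb Q$ of size $O(n/\gamma)$.

(b) For constant $\gamma$, it has a linear circuit in two parts. The first part is divided into levels $i=0,1,\dots$. Level $i$ consists of $O(n2^{-i})$ additions, each producing a sum of at most $\ell^{O(i+1)}$ inputs, counted with multiplicity. The second part has $n^{1-\Omega(1)}$ operations, and its constants are rationals with odd denominators.

*Proof.* We describe one reduction step, iterate it, and then give two choices of parameters.

*The step.* Suppose we have a $k'\times k$ matrix $G$, sets $J_1,\dots,J_{k'}\subseteq[m]$ of size $j$, and a number $a\ge0$ with the following property:

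> $(*)$ For every $T\subseteq[m]$ with $|T|\le d$, the rows $c$ of $G$ for which $|T\cap J_c|\le a$ have rank $k$.

Given arrays $x^1,\dots,x^k$ of dimension $m$, form $y^c=\sum_eG_{ce}x^e$. For each $c$ and each $I\subseteq J_c$ with $|I|\le a$, form the array
$$y^{c,I}_v=\sum_{I\subseteq u\subseteq J_c}y^c_{u\cup v}\qquad(v\subseteq[m]\setminus J_c),$$
which has dimension $m-j$. This *forward* work consists of $2^m$ applications of $G$ and at most $k'j2^m$ additions.

Whenever $|T\cap J_c|\le a$, we have
$$\mu_{T\setminus J_c}\big(y^{c,\,T\cap J_c}\big)=\mu_T(y^c)=\sum_eG_{ce}\,\mu_T(x^e).$$
By $(*)$, the low moments of the new arrays determine those of the old ones. For each $T$ we apply the precomputed inverse of a $k\times k$ submatrix of $G$. This *decoding* takes $O(k^2)$ operations per set $T$.

*The iteration.* Fix the first $s$ coordinates in all possible ways, obtaining $2^s$ arrays of dimension $\ell-s$. We will have $k\le2^s=\operatorname{poly}(\ell)$, so $s\le\gamma\ell/2$ for large $n$. Each low moment of the original array is a sum of at most $2^s$ low moments of these arrays.

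At each level, divide the current arrays into groups of $k$, padding the last group with zero arrays, and apply the step to each group. The number of arrays never decreases. After $h=\lfloor\gamma\ell/(2j)\rfloor$ levels, finish with Yates's algorithm.

Throughout, $m\ge(1-\gamma)\ell$. Consequently
$$d\le(1-\gamma)m/2,\qquad\#\{T\subseteq[m]:|T|\le d\}\le2^me^{-\gamma^2\ell/4}. \tag{5}$$
Let $N_i$ be the total number of array entries at level $i$, so that $N_0=n$. Provided the $N_i$ decrease, everything except the forward work costs
$$n\operatorname{poly}(\ell)\,e^{-\gamma^2\ell/4}+\ell N_h. \tag{6}$$

*Parameters for (a).* Take $j=1$, $a=0$, $k'=m$, $J_c=\{c\}$, $k=m-d$ and $s=2\lceil\log\ell\rceil$. Property $(*)$ holds if every $k$ rows of $G$ are independent.

Following Valiant [Val77], we obtain $G$ from a superconcentrator, using $k$ of its inputs. Give edge number $e$ the weight $2^{2^e}$, and let each vertex compute the weighted sum of its predecessors. This takes $O(m)$ operations. By the Lindström–Gessel–Viennot lemma, each $k\times k$ minor of $G$ is a signed sum of the weights of systems of vertex-disjoint paths. At least one system exists. Different systems have different edge sets, so their weights are different powers of two. The minor is therefore nonzero.

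By (5), $k\ge(1+\gamma)m/2$. Padding increases the size by a factor of at most $1+1/\ell\le1+\gamma/4$. Hence
$$N_{i+1}\le\frac{1+\gamma/4}{1+\gamma}\,N_i\le(1-\gamma/2)N_i.$$
The forward work is $O(\sum_iN_i)=O(n/\gamma)$, and (6) is $o(n)$.

*Parameters for (b).* Choose a constant $j$ such that $\zeta:=e^{-\gamma^2j/8}\le1/(4c_4)$. Take $a=(1/2-\gamma/4)j$, $s=j\lceil\log\ell\rceil$ and $k=2^s$.

Obtain $G$ from the encoder of Theorem 5 by replacing each XOR with an integer addition. Modulo 2, $G$ generates the code. Since the depth is $O(\log k)$, each gate computes a sum of at most $k^{O(1)}=\ell^{O(1)}$ inputs.

Let $J_1,\dots,J_{k'}$ run cyclically through the $j$-subsets of $[m]$. As $k'\ge\binom mj$, each subset occurs at most $2k'/\binom mj$ times. Fix $T$ with $|T|\le d$. By (5) and Hoeffding's bound, at most $2\zeta k'<k'/c_4$ indices $c$ have $|T\cap J_c|>a$. This is less than the distance of the code, so the other rows have rank $k$ modulo 2. They contain a $k\times k$ submatrix of odd determinant. This proves $(*)$, and the decoding constants have odd denominators.

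Hoeffding's bound also shows that $J_c$ has at most $\zeta2^j$ subsets of size at most $a$. Padding at most doubles the size, so
$$N_{i+1}\le2c_4\zeta N_i\le N_i/2.$$
The forward work is the first part of the circuit, and each level multiplies the number of summands by $\ell^{O(1)}$. By (6), the remaining work is $n^{1-\Omega(1)}$. $\square$

Both circuits can be constructed in time $\operatorname{poly}(n)$. There are at most $n$ decoding matrices per level, and even the weights in (a) have only $2^{O(\ell)}$ bits.

**Lemma 14.** For constant $\tau$, the diagonal of $D$ is computed from its seed with $O(n)$ Boolean gates.

*Proof.* We need all values of $f(u)=\operatorname{Tr}F(u)$, where $F$ has degree less than $2p$ over $\mathbb F_{2^\ell}$. Squaring is $\mathbb F_2$-linear, so the coordinates of $u^e$ have degree at most the number of ones in the binary expansion of $e$. As a polynomial in the $\ell$ bits of $u$, the function $f$ thus has degree at most
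$$\log(2p)\le(1/2-\tau)\ell+O(\log\ell)\le d.$$

Write $f(u)=\sum_{T\subseteq u,\,|T|\le d}f_T$ over $\mathbb F_2$. Evaluate $f$ on the $n^{1-\Omega(1)}$ sets of size at most $d$ by multipoint evaluation. Then compute $f_T=\sum_{u\subseteq T}f(u)$ by the restricted Yates algorithm. This takes $n^{1-\Omega(1)}$ gates.

The map from $(f_T)$ to $(f(u))$ is the transpose of the low-moment map. The circuit of Lemma 13(b) can be reduced modulo 2, since its denominators are odd. Its transpose has $O(n)$ XOR gates. $\square$

*Proof of parts 3 and 4 of Theorem 6.* By Lemmas 12 and 13(a), applying $BD$ takes $O(n/\gamma)$ arithmetic operations. Applying $U$ and $P$ takes $O(\nu M\ell)=o(n)$ more. This proves part 3.

For part 4, generate $D$ by Lemma 14. Form $Dx$ and its twisted copy $(Dx)'$ with $O(nw)$ gates. Run the first part of Lemma 13(b) on both, over the integers. The numbers at level $i$ have $w+O((i+1)\log\ell)$ bits, so the number of gates is
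$$\sum_{i\ge0}O(n2^{-i})\big(w+(i+1)\log\ell\big)=O\big(n(w+\log\log n)\big).$$

Run the second part of Lemma 13(b), and then Lemma 12, modulo $2^{w+\ell+2}$. This is valid because all denominators are odd. The entries of $\sqrt M\,BDx$ are integers of modulus at most $2^{w+\ell}$, so their residues determine them. These steps use $n^{1-\Omega(1)}\operatorname{poly}(w,\ell)=o(n)$ gates.

Finally, generate the signs in $U$ and the vector $g'$. Apply $U$ with unnormalized Hadamard matrices, and apply $P$ with $g'$ in place of $g$. All integers have $O(w+\ell)$ bits, so this takes $MK\operatorname{poly}(w,\ell)=o(n)$ gates. The result is $y=\sqrt Z\,\Phi x$, where $Z=r^{\nu+1}t^\nu\|g'\|_2^2$ is computed within the same bound. $\square$

## 4 Applications in Numerical Linear Algebra and Compressed Sensing

**Corollary 15.** Fix $\tau>0$. In each case below, put $L$ as indicated and suppose that $L/\varepsilon\le n^{1/2-\tau}$. Then a matrix with $O(\varepsilon^{-2}L)$ rows, sampled from $O(\log n+L\log(2L))$ bits, has the stated property with probability at least $1-\delta$. It is applied in $O(n)$ arithmetic operations and satisfies the gate bound of Theorem 6.

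1. With $L=k+\log(1/\delta)$, it preserves all squared norms in a fixed $k$-dimensional subspace up to a factor $1\pm\varepsilon$.
2. With $L=k\log(en/k)+\log(1/\delta)$, it preserves the squared norms of all $k$-sparse vectors up to a factor $1\pm\varepsilon$.

*Proof.* We use the standard net argument [BDDW08]. The unit sphere of a $k$-dimensional subspace has a $1/4$-net of size at most $9^k$. The norm of a quadratic form on the subspace is at most twice its largest absolute value on the net. Apply Theorem 6 with accuracy $\varepsilon/2$ and a smaller constant $\tau$. Use failure probability $\delta9^{-k}$ in the first case and $\delta9^{-k}/\binom nk$ in the second, and take a union bound. $\square$

## 5 Discussion and Open Problems

For constant $\tau$ and $w\ge\log\log n$, the size of our circuit is optimal up to a constant factor, because its output depends on all $nw$ input bits. The constants are large, and we make no claim of practical speed. Three questions remain.

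1. Any $\lceil n/r\rceil-1$ matrices with $r$ rows have a common kernel vector, so every distribution with JLP needs $\Omega(\log(n/r)+\log(1/\delta))$ random bits. For constant $\tau$, our seed exceeds this by at most a factor $O(\log\log(1/\delta))$. We do not know how to remove that factor explicitly.
2. For constant $\varepsilon$, our construction still needs $r\le n^{1/2-o(1)}$. Lemma 7 uses only pairwise inner products of columns, and Lemma 8 needs $M>L^2$. Can an explicit circuit of linear size achieve failure probability below $2^{-\sqrt n}$ at optimal dimension?
3. We have not addressed the differential privacy questions of [Upa14]. How much randomness does a private sketch of linear bit complexity need?
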